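# Misspecified Bayesian Learning with Omitted States: A Second Law and a Gibbs Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a Bayesian agent who omits a state variable from her model, and does not condition on it, can make up for the omission by revising her beliefs. In every finite regular subjective Markov decision process, her limit frequencies satisfy an entropy inequality that Berk-Nash equilibrium does not impose. We then let the omitted variable be a stock, that is, a random walk whose drift she controls. Suppose that her belief has a finite-dimensional sufficient statistic of polynomial growth, and that either her action affects her evidence only through the stock or her random choices satisfy a Lipschitz condition. Then learning almost surely has no steady state, even when Berk-Nash equilibria exist. Finally, we find what replaces equilibrium when she fits a normal mean to noisy readings of the stock and her payoff is linear in the reading. In logarithmic time average, her posterior mean has density proportional to $\exp(-3G(\theta)/\sigma^2)$, where $G$ is her indirect payoff function and $\sigma^2$ is the variance of the shocks to the stock. This holds in any dimension under isotropy, smoothness and growth conditions. It also holds for one stock with finitely many actions, including some of each sign, if the shocks and the prior are normal.

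## 1 Introduction

Esponda and Pouzo (2021), henceforth EP, propose a way to predict the long-run behavior of an agent who solves a dynamic problem with a wrong model. In a Berk-Nash equilibrium (Esponda and Pouzo, 2016), the agent optimizes against a fixed belief, and the belief best fits the stationary distribution that her behavior generates. For finite Markov decision processes, EP give conditions under which every steady state of Bayesian learning is such an equilibrium. They leave open whether learning reaches a steady state, and what happens when the state space is infinite, as it is in most applications.

We take up both questions for the misspecification that motivates their theory, the omission of a state variable. Consider a manager who treats machine failures as independent draws and repairs when she thinks failures are likely. In fact, failures depend on wear, which accumulates when she waits and declines when she repairs. One might expect learning to stand in for the missing variable: wear causes failures, failures make her pessimistic, and pessimism makes her repair. There is indeed a Berk-Nash equilibrium in which wear is stationary. We show that she never reaches this or any other steady state, whatever her prior.

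The reason is a form of the second law of thermodynamics. Holding a noisy variable in place means removing randomness from it at a positive rate. An agent who ignores the variable can only move that randomness into her belief. But a Bayesian update can be undone once the evidence is known, so it erases nothing. And a belief that is determined by a few running totals holds only about $\log t$ units of information after $t$ periods. Throughout, we assume that the agent does not use omitted variables to break ties.

Our first result turns this argument into a restriction on all finite regular problems. In the long run, the agent's action cannot reveal more about the current state than it reveals about the next state, her evidence and the variables that she includes. The restriction has force when her evidence does not disclose her action.

Our second result concerns omitted stocks, such as wear, debt or pollution, that follow a controlled random walk. We assume that the agent's sufficient statistic is finite-dimensional and grows at most polynomially. We also assume that her action affects her evidence only through the stock, or else that her choice probabilities are Lipschitz in the average evidence and the evidence has bounded dispersion. Then the stock spends a vanishing fraction of time in every bounded set. In logarithmic average, its square grows at least linearly, so learning gains at most a constant factor over an uncontrolled random walk.

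Our third result describes what happens instead. Let the agent fit a normal mean $\theta$ to readings of the stock, with a payoff that is linear in the reading. Under the conditions of Section 5, the bound in the second result holds with equality, and this determines the whole long-run law. Her posterior mean wanders forever, and its logarithmic time average has density proportional to

$$\exp\{-3G(\theta)/\sigma^2\}.$$

Here $G$ is her indirect payoff function and $\sigma^2$ is the variance of the shocks to the stock. Within those conditions, the law does not depend on the prior, the discount factor or the precision of the readings. With finitely many actions, it gives positive weight to every action that is strictly optimal at some belief, including actions that no equilibrium uses.

Convergence of misspecified learning has mostly been studied in static problems. There, one-dimensional identified models converge under broad conditions (Esponda, Pouzo and Yamamoto, 2021; Heidhues, Kőszegi and Strack, 2021), although cycles are possible in general (Nyarko, 1991; Fudenberg, Romanyuk and Strack, 2017). Satpathy (2026) obtains convergence results and cycles for coarse Q-learning in finite communicating processes. Anderson, Duanmu, Ghosh and Khan (2023) prove existence of Berk-Nash equilibrium on infinite spaces under a tightness condition, discuss unit roots, and give a learning foundation for compact spaces. Phillips (1986) shows that regressions on exogenous integrated data fail to converge. In our setting the data are endogenous and the learner pushes back against them.

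Several tools come from other fields. The link between control and erasure goes back to Landauer (1961); see also Touchette and Lloyd (2000). A special case of our inequality involves the "nonpredictive information" of Still, Sivak, Bell and Crooks (2012). We weight paths by their time reversals as in Crooks (1999), and we use the functional of Donsker and Varadhan (1975). Mertikopoulos, Papadimitriou and Piliouras (2018) use volume preservation to study learning in games. The idea of identifying a Gibbs measure from an entropy bound and Hamiltonian invariance appears in Olla, Varadhan and Yau (1993).

Section 2 treats finite problems and Section 3 treats stocks. Section 4 gives an example, Section 5 derives the limit law, and Section 6 concludes.

## 2 Omitted variables in finite problems

### 2.1 Setup

We use EP's subjective Markov decision process (SMDP). The sets of states $\mathbb S$ and actions $\mathbb X$ are finite. The true transition function is $Q$, the payoff is $\pi$, and the discount factor is $\delta$. The agent has a full-support prior $\mu_0$ over models $\{Q_\theta:\theta\in\Theta\}$ and updates it to $\mu_t$ by Bayes' rule. The SMDP is *regular*: $\Theta$ is compact, $Q_\theta$ is continuous in $\theta$, and a dense set of models gives positive probability to every truly possible transition.

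Let $m_t$ be the empirical frequency of state-action pairs. A *steady state* is a probability distribution to which $m_t$ converges weakly with positive probability. A *Berk-Nash equilibrium* is a stationary state-action distribution $m$ whose actions are optimal for some fixed belief over the models that minimize the $m$-weighted Kullback-Leibler divergence from $Q$.

**Definition 1.** A map $z=z(s)$ is an *included state* if $\pi$ and every $Q_\theta$ depend on the current state only through $z$. A map $e=e(z,x,s')$ into a finite set $\mathcal E$ is the agent's *evidence* if

$$Q_\theta(s'\mid s,x)=b(z,x,s')\,\ell_\theta\big(e(z,x,s')\big)$$

for some functions $b$ and $\ell_\theta$.

Such maps always exist. We consider policies $f_t(x\mid z,\mu)$, which may be random and need not be optimal. Every optimal policy has this form unless it breaks ties using omitted variables.

### 2.2 A further condition on steady states

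Given $m$, let $(S,X,S')$ have law $m(s,x)Q(s'\mid s,x)$. Put $Z=z(S)$ and $E=e(Z,X,S')$. We write $H$ for entropy and $I$ for mutual information.

**Theorem 1.** *In a finite regular SMDP, for every policy $f_t(x\mid z,\mu)$, almost surely every limit point $m$ of $(m_t)$ satisfies*

$$I(X;S)\le I(X;Z,E,S').\tag{1}$$

*Proof.* See Appendix A.1.

The proof runs the history backward. Given the final state and the evidence counts, one can reconstruct all earlier beliefs by subtracting the evidence one observation at a time. The counts take only polynomially many values, so the backward description cannot be exponentially more likely than the forward one.

Neither identification nor convergence is needed. Condition (1) is vacuous if the evidence discloses the action. It is strongest when the agent regards the states as independent draws that she cannot influence.

**Corollary 1.** *Suppose that $Q_\theta(s'\mid s,x)$ depends on neither $s$ nor $x$, that $z$ is constant, and that $Q$ has full support. Almost surely, every limit point $m$ has the following properties.*

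*(i) If the action is a function of the state under $m$, then it is constant.*

*(ii) If the kernels $Q(\cdot\mid\cdot,x)$ share a stationary distribution $q$, then $m=q\otimes m_{\mathbb X}$.*

*Proof.* Here (1) reads $I(X;S)\le I(X;S')$. In (i), this makes $X$ a function of $S'$, which under full support forces $X$ to be constant. In (ii), applying $Q(\cdot\mid\cdot,x)$ strictly reduces the divergence of $m(\cdot\mid x)$ from $q$ unless the two are equal. Averaging over $x$ and using stationarity gives $I(X;S')<I(X;S)$ unless $m=q\otimes m_{\mathbb X}$. ∎

Berk-Nash equilibrium lets an indifferent agent's action vary freely with an omitted state. In their effort example, EP rule this out by assumption. Corollary 1 gives cases in which such a refinement follows from Bayes' rule. The next result shows that, for pure behavior, (1) is the only restriction that holds for all models and payoffs.

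**Proposition 1.** *Fix $Q$, $\delta$ and maps $z,e$ such that $e(z,x,s')$ determines $(z,s')$. Let $m$ be the stationary distribution of a pure strategy $x^*(\cdot)$ on one of its recurrent classes, and suppose that $m$ satisfies (1). After adding states that never occur, one can choose payoffs, a finite regular model with evidence $e$ on the original states, a prior and an initial state so that every optimal policy plays $x^*(s_t)$ at all dates.*

*Proof.* See Appendix A.2.

## 3 Omitted stocks

### 3.1 Setup

The state is now a pair $(u,y)$, where $u$ is a stock and $y$ is an outcome. The agent models the outcome and ignores the stock.

**Definition 2.** A *stock problem* consists of the following.

- A stock in $U=\mathbb Z^n$ or $\mathbb R^n$, which evolves as
$$u_{t+1}=u_t+\alpha(x_t)+\xi_{t+1}.$$
The function $\alpha$ is arbitrary. The shocks $\xi_t$ are i.i.d., with mean zero, covariance $\sigma^2I$ where $\sigma>0$, and a finite third moment.
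- An outcome $y_{t+1}$, drawn from a kernel $P(\cdot\mid u_{t+1},x_t)$.
- A statistic $N_{t+1}=N_t+e(x_t,y_{t+1})$ in a group $\mathbb K=\mathbb Z^{d_1}\times\mathbb R^{d_2}$, with $d=d_1+d_2$.
- A policy, under which $x_t$ is drawn from $f_t(\cdot\mid N_t)$.

We require $(u_t,N_t)$ to have a density at some date $t_0\ge1$. Densities and volumes refer to counting measure on integer coordinates and Lebesgue measure on real ones.

This covers a Bayesian who believes that outcomes are independent given her actions, whenever her model has an additive sufficient statistic. If outcomes and actions are finite, every such model qualifies, with $N_t$ a vector of counts. Define the growth exponent

$$\gamma=\limsup_{t\to\infty}\frac{\log(1+|N_t|)}{\log t}.$$

If $e$ is bounded, then $\gamma\le1$.

**Definition 3.** Let $\kappa_t\ge0$ be the least number such that, for all $u$ and all measurable $F\ge0$,

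$$\iiint F\big(N+e(x,y)\big)\,P(dy\mid u,x)\,f_t(dx\mid N)\,dN\le \exp(\kappa_t)\int F(N)\,dN .$$

The *erasure rate* is $\kappa=\limsup_T(\log T)^{-1}\sum_{t=t_0}^T\kappa_t$.

Thus $\kappa$ measures how fast updating merges different values of the statistic.

**Lemma 1.** *(P) If neither $e$ nor $P$ depends on $x$, then $\kappa=0$ for every policy.*

*(L) Suppose that $\mathbb X$ is finite and $|f_t(x\mid N)-f_t(x\mid N')|\le L|N-N'|/t$. Suppose also that, for some $e_0:U\to\mathbb K$, the integral $\int|e(x,y)-e_0(u)|P(dy\mid u,x)$ is bounded in $(u,x)$. Then $\kappa<\infty$.*

*Proof.* In (P), updating is translation by an independent increment, which preserves volume. In (L), a change of variables shows that the left side in Definition 3 integrates $F(N)$ against

$$\sum_x\int f_t\big(x\mid N-e(x,y)\big)P(dy\mid u,x)\le\sum_xf_t\big(x\mid N-e_0(u)\big)+C/t=1+C/t.\qquad∎$$

Case (P) allows exact optimization with any action set. Case (L) allows the action to affect the evidence directly, provided that choice is smoothed, as it is by payoff perturbations.

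### 3.2 The absence of steady states

**Theorem 2.** *In a stock problem with $\kappa<\infty$, the following hold almost surely on the event $\{\gamma<\infty\}$.*

*(i) The fraction of dates at which $u_t$ lies in any given bounded set tends to zero. In particular, $m_t$ does not converge to a probability distribution.*

*(ii) The stock satisfies*

$$\liminf_{T\to\infty}\frac1{\log T}\sum_{t\le T}\frac1t\cdot\frac{|u_t|^2}{t}\ \ge\ \frac{n^2\sigma^2}{n+2d\gamma+2\kappa}.\tag{2}$$

*Proof.* See Appendix A.3.

For an uncontrolled random walk, the average in (2) tends to $n\sigma^2$. The drift $\alpha$ does not appear in the bound, so stronger instruments do not help.

The idea is to account for entropy. If the stock has variance $V$ in each coordinate, a shock adds at least about $n\sigma^2/(2V)$ to the entropy of $(u_t,N_t)$. The action translates the stock and the evidence translates the statistic, and translations remove no entropy. The total added by date $T$ must therefore fit in the available volume, whose logarithm is about $(n/2+d\gamma)\log T$. This forces $V$ to be of order $t$. The appendix gives a version of this argument that holds path by path.

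## 4 Example: maintenance

**MDP.** Wear is $u\in\mathbb Z$. Repair has drift $-1$, waiting has drift $+1$, and $\xi$ is uniform on $\{-2,\dots,2\}$. The machine fails ($y=1$) with probability $3/4$ if the new level of wear is positive, and with probability $1/4$ otherwise. Repair costs $1/2$ and covers any failure in that period. Waiting yields $-y$.

**SMDP.** The agent believes that failures are i.i.d. with unknown probability $\theta\in[0,1]$. She believes that wear is independent noise with a known law proportional to $2^{-|u|}$.

**Equilibrium.** Suppose that she repairs exactly when $u>0$. Wear is then an irreducible chain whose stationary distribution has geometric tails and is symmetric under $u\mapsto1-u$. Failures have frequency $1/2$, so the best fit is $\theta=1/2$, at which she is indifferent. This is a Berk-Nash equilibrium. The problem is subjectively static and identified, and every state has positive probability. So each of the three conditions that EP offer as alternatives holds.

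**Learning.** The number of failures is a sufficient statistic, so $d=1$, $\gamma\le1$ and $\kappa=0$. By Theorem 2, there is no steady state for any prior, any discount factor or any policy based on beliefs. The left side of (2) is at least $\sigma^2/3=2/3$.

## 5 Long-run behavior without equilibrium

### 5.1 The limit law

Let $U=\mathbb R^n$, $\mathbb X\subseteq\mathbb R^n$ and

$$u_{t+1}=u_t-x_t+\xi_{t+1},\qquad y_{t+1}=u_{t+1}+\eta_{t+1}.$$

The shocks $\xi_t$ are as in Definition 2. The reading errors $\eta_t$ are i.i.d. with mean zero and independent of $(\xi_t)$. The payoff is $x\cdot y-k(x)$, plus any term that does not depend on $x$. For instance, $y$ is damage and $x$ is abatement, whose lasting effect on the stock the agent overlooks.

The agent believes that the $y_t$ are i.i.d. $N(\theta,\tau^2I)$, with $\theta\in\mathbb R^n$ unknown. She expects her action to affect neither future states nor her information. For every $\delta$, she therefore maximizes $x\cdot\hat\theta_t-k(x)$, where $\hat\theta_t$ is her posterior mean. Let

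$$G(\theta)=\max_{x\in\mathbb X}\{x\cdot\theta-k(x)\}.$$

Her action is $\nabla G(\hat\theta_t)$ wherever $G$ is differentiable. We consider two sets of assumptions.

**(A) Smooth choice.** The action set is $\mathbb R^n$. The function $G$ is $C^3$, both $\nabla^2G$ and $(1+|\theta|)\nabla^3G$ are bounded, and $\theta\cdot\nabla G\ge c|\theta|^2-C$ for some $c>0$. Both shocks have densities and moments of all orders. The prior has a positive $C^1$ density $p$ with $|\nabla\log p|\le C(1+|\theta|)$.

**(B) Finitely many actions.** Here $n=1$, and $\mathbb X$ is finite with $\min\mathbb X<0<\max\mathbb X$. Both shocks and the prior are nondegenerate normal.

**Theorem 3.** *Under (A) or (B), almost surely the measures*

$$\frac1{\log T}\sum_{t\le T}\frac1t\,\delta_{(u_t/\sqrt t,\ \hat\theta_t)}$$

*converge weakly to the probability distribution with density proportional to*

$$\exp\Big\{-\frac3{\sigma^2}\Big(\frac{|v|^2}2+G(\theta)\Big)\Big\}.\tag{3}$$

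*Moreover, the average in (2) converges to $n\sigma^2/3$.*

*Proof.* See Appendix A.4.

Here $d=n$, $\gamma=1$ and $\kappa=0$, so the constant in (2) is attained. The agent's belief never converges, and her posterior mean visits every open set with positive logarithmic frequency.

A continuous-time heuristic explains the number 3. Ignore the reading errors, let $\theta$ be the sample mean, and put $v=(u-\theta)/\sqrt t$. Then

$$d\theta=\frac{v\,dt}{\sqrt t},\qquad dv=-\frac{\nabla G(\theta)\,dt}{\sqrt t}-\frac{3v\,dt}{2t}+\frac{\sigma\,dB}{\sqrt t}.$$

This is a Langevin equation at temperature $\sigma^2/3$. Without noise, it is a time change of the equation of Su, Boyd and Candès (2016).

The proof has two parts. An energy calculation bounds the second moment of $v$ above by $n\sigma^2/3$. The entropy inequality behind Theorem 2 then holds with equality, which forces $v$ to be normal and independent of $\theta$. Invariance under the fast oscillation gives the law of $\theta$. No ergodicity of that oscillation is needed.

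To compare (3) with equilibrium, take case (B) with $0\notin\mathbb X$. A stationary stock requires a mean action of zero. So every Berk-Nash equilibrium has belief $\theta^*=\arg\min G$ and uses only actions that are optimal at $\theta^*$. Such equilibria exist: the agent can switch between two of these actions at a threshold of $u$, placed so that the stationary mean is $\theta^*$.

The learning agent instead uses each action with logarithmic frequency proportional to the integral of $\exp(-3G/\sigma^2)$ over the beliefs at which it is optimal. For example, if $\mathbb X=\{-1,1\}$ and $k=0$, then $\theta^*=0$, while her belief has a Laplace law with mean absolute value $\sigma^2/3$. The equilibrium belief is recovered as $\sigma\to0$.

### 5.2 Discussion

*Forgetting.* The instability comes from perfect memory. Take $G(\theta)=\theta^2/2$ and replace Bayes' rule by $\theta_{t+1}=(1-a)\theta_t+ay_{t+1}$, with $0<a<1$. The pair $(u,\theta)$ follows a linear recursion with determinant $1-a$ and trace $2-2a$, which is stable. Any positive rate of forgetting therefore restores a steady state in this example.

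*The hypothesis $\kappa<\infty$.* This hypothesis cannot be dropped. In Section 4, let $y=1\{u>0\}$ and let the evidence be $(x,y)$. The construction in Appendix A.2 uses only the finiteness of the outcome set. It gives payoffs and a static model under which an exactly optimizing agent repairs just when $u>0$, so wear is positive recurrent.

*Scope.* Theorems 2 and 3 concern stocks that do not depreciate and to which the agent does not respond directly. Theorem 3 describes logarithmic averages, as does the almost sure central limit theorem (Brosamler, 1988). We do not claim that ordinary action frequencies converge. We have not determined the limit law for several stocks with finitely many actions, or for shocks that are not isotropic.

## 6 Conclusion

The order-free accumulation of evidence limits how far a Bayesian's beliefs can track a variable that her model omits. In finite problems, this gives a further necessary condition on steady states. In stock problems with a finite erasure rate and a statistic of polynomial growth, it rules out steady states altogether. In the normal-mean model, long-run predictions remain available in closed form, and the modeler needs only the indirect payoff function and the variance of the shocks.

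## A Appendix

We use the martingale strong law in the following form. A martingale with finite conditional variances converges almost surely where their sum is finite, and is of smaller order than that sum where it is infinite. We write $\mathcal F_t$ for the history up to date $t$.

### A.1 Proof of Theorem 1

Let $N_t\in\mathbb Z^{\mathcal E}$ count the evidence received before date $t$. By regularity, Bayes' rule is almost surely well defined, and $\mu_t$ is a function of $N_t$. So we may write the policy as $f_t(x\mid z,N)$, extended arbitrarily to unreachable $N$.

Fix strictly positive probability kernels $p_1(z,e\mid s')$ and $p_2(s\mid z,e,x,s')$. With $e_t=e(z_t,x_t,s_{t+1})$, let

$$L_T=\prod_{t<T}\frac{p_1(z_t,e_t\mid s_{t+1})\,p_2(s_t\mid z_t,e_t,x_t,s_{t+1})}{Q(s_{t+1}\mid s_t,x_t)},\qquad \rho_T(s,N)=\mathbb E\big[L_T1\{s_T=s,\ N_T=N\}\big].$$

We claim that $\rho_T\le1$. This is clear for $T=0$. Suppose it holds at $T$, and let $1_e$ be the unit vector of $e$. Enlarging the sum over predecessors $(s,x)$ to all tuples $(z,e,x,s)$ gives

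$$\rho_{T+1}(s',N)\le\sum_{z,e}p_1(z,e\mid s')\sum_xf_T(x\mid z,N-1_e)\sum_sp_2(s\mid z,e,x,s')=1.$$

Hence $\mathbb EL_T\le|\mathbb S|(T+1)^{|\mathcal E|}$. By Markov's inequality and Borel-Cantelli, $\limsup_T T^{-1}\log L_T\le0$ almost surely. This holds simultaneously for all rational $p_1,p_2$.

By the martingale strong law, along any subsequence with $m_t\to m$, the frequency of $(s_t,x_t,s_{t+1})$ converges to $m(s,x)Q(s'\mid s,x)$. Thus $S$ and $S'$ have the same law, and $\mathbb E_m[\log p_1+\log p_2-\log Q]\le0$. Taking the supremum over $p_1,p_2$ yields

$$H(S'\mid S,X)\le H(Z,E\mid S')+H(S\mid Z,E,X,S').$$

Now expand $H(S,X,S')$ in two ways:

$$H(S)+H(X\mid S)+H(S'\mid S,X)=H(S')+H(Z,E\mid S')+H(X\mid Z,E,S')+H(S\mid Z,E,X,S').$$

Since $H(S)=H(S')$, we obtain $H(X\mid Z,E,S')\le H(X\mid S)$, which is (1). ∎

### A.2 Proof of Proposition 1

Since $H(X\mid S)=0$, condition (1) gives a function $\hat x$ with $X=\hat x(E)$ almost surely under $m$. Extend $\hat x$ arbitrarily. Let $\Theta=\mathbb X$, let $s'(e)$ be the next state recorded by $e$, and put

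$$\ell_\theta(e)=2^{\,1\{\theta=x^*(s'(e))\}-1\{\theta=\hat x(e)\}}.$$

Add one state $s^\theta$ for each $\theta$, with any value of $z$. Let $Q_\theta(s'\mid z,x)=\epsilon\,\ell_\theta(e(z,x,s'))$ on the original states, and put the remaining mass on $s^\theta$. The true process never enters the new states. Action $x$ pays 1 if the next state is $s^x$, and 0 otherwise.

Let $\mu^x(\theta)\propto2^{1\{\theta=x\}}$. The agent expects the next state to reveal $\theta$ with probability $1-O(\epsilon)$. So the value of action $x$ at belief $\mu$ is $\mu(x)+\delta/(1-\delta)+O(\epsilon)$. For small $\epsilon$, action $x$ is therefore uniquely optimal at $\mu^x$.

Start at a state $s_0$ in the recurrent class, with prior $\mu^{x^*(s_0)}$. If $\mu_t=\mu^{x^*(s_t)}$, then $x_t=x^*(s_t)=\hat x(e_t)$, and Bayes' rule gives $\mu_{t+1}=\mu^{x^*(s_{t+1})}$. The result follows by induction. ∎

### A.3 Proof of Theorem 2

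Let $\xi'$ be an independent copy of the shock, and let $\mathbb E'$ denote expectation over $\xi'$ alone. Given bounded measurable functions $\varphi_t(u,N)$, define

$$W_t=\frac{\exp\varphi_t(u_t,N_t)}{\mathbb E'\exp\varphi_t(u_t+\xi_{t+1}-\xi',N_t)},\qquad L_T=\prod_{t=t_0}^{T-1}W_t.$$

Let $\Omega_c$ be the event that the density of $(u_{t_0},N_{t_0})$, evaluated at its realization, is at most $c$. These events increase to an event of probability one.

**Claim A.** *For every measurable set $A$,*

$$\mathbb E\big[L_T1_{\Omega_c}1\{(u_T,N_T)\in A\}\big]\le c\exp\Big(\sum_{t=t_0}^{T-1}\kappa_t\Big)\operatorname{vol}(A).$$

*Proof.* The left side defines a measure $\rho_T$, and $\rho_{t_0}\le c\operatorname{vol}$. Suppose that $\rho_t\le c'\operatorname{vol}$. To bound $\int F\,d\rho_{t+1}$ for $F\ge0$, replace $\rho_t$ by $c'\operatorname{vol}$. For fixed $(N,x,\xi)$, change variables to $u'=u+\alpha(x)+\xi$. The weight becomes

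$$\frac{\exp\varphi_t(u'-\alpha(x)-\xi,N)}{\mathbb E'\exp\varphi_t(u'-\alpha(x)-\xi',N)}.$$

Its expectation over $\xi$ is one, and nothing else in the integrand depends on $\xi$. Therefore

$$\int F\,d\rho_{t+1}\le c'\int du'\iiint F\big(u',N+e(x,y)\big)P(dy\mid u',x)f_t(dx\mid N)\,dN\le c'\exp(\kappa_t)\int F.\qquad∎$$

Call a bounded function $\varphi(v,\theta)$ a *test function* if it is smooth, its $v$-derivatives of order at most three are bounded, and $\nabla_v\varphi=0$ for $|v|\ge M$, for some $M$. Put

$$\mathcal A\varphi=-\Delta_v\varphi-\tfrac12|\nabla_v\varphi|^2.$$

Take $\varphi_t(u,N)=\varphi(u/r,N/t)$, where $r=r_t\ge1$ is deterministic. Then

$$\mathbb E[\log W_t\mid\mathcal F_t]=\frac{\sigma^2}{r^2}\mathcal A\varphi(u_t/r,N_t/t)+O(r^{-3}),\qquad \mathbb E[(\log W_t)^2\mid\mathcal F_t]=O(r^{-2}).\tag{4}$$

To see this, write $\log W_t=-\log(1+J)$, where $J=\mathbb E'[\exp(Y)]-1$ and $Y$ is the change in $\varphi$ when its first argument moves by $(\xi-\xi')/r$. The variable $1+J$ is bounded above and away from zero. Taylor's formula gives

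$$|J|\le C(1+|\xi|)/r,\qquad J=\nabla_v\varphi\cdot\xi/r+O\big((1+|\xi|^2)/r^2\big).$$

Since $\xi-\xi'$ has covariance $2\sigma^2I$, it also gives

$$\mathbb EJ=\sigma^2r^{-2}\big(\Delta_v\varphi+|\nabla_v\varphi|^2\big)+O(r^{-3}),\qquad \mathbb EJ^2=\sigma^2r^{-2}|\nabla_v\varphi|^2+O(r^{-3}).$$

Now (4) follows from $\log(1+J)=J-J^2/2+O(|J|^3)$.

**Claim B.** *For each test function, almost surely on $\{\gamma<\infty\}$,*

$$\limsup_{T\to\infty}\frac{\sigma^2}{\log T}\sum_{t\le T}\frac1t\,\mathcal A\varphi\Big(\frac{u_t}{\sqrt t},\frac{N_t}t\Big)\le\frac n2+d\gamma+\kappa.$$

*Proof.* Take $r_t=\sqrt t$, and let $\Sigma_T$ be the sum in the claim. By (4) and the martingale strong law, $\log L_T=\sigma^2\Sigma_T+o(\log T)$.

Fix rational $\gamma',\zeta>0$. Put $\Lambda=n/2+d\gamma'+\kappa+2\zeta$ and

$$Y_t=t^{-\Lambda}L_t\,1_{\Omega_c}\,1\{|u_t|\le M\sqrt t,\ |N_t|\le t^{\gamma'}\}.$$

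Claim A gives $\mathbb EY_t\le Ct^{-\zeta}$. Hence $\sum_tt^{-1}1\{Y_t>1\}<\infty$ almost surely.

Work on $\Omega_c\cap\{\gamma<\gamma'\}$. Let $T'\le T$ be the last date with $|u_t|\le M\sqrt t$ and $Y_t\le1$. At each later date up to $T$, either $\mathcal A\varphi=0$ or $Y_t>1$. So $\Sigma_T=\Sigma_{T'}+O(1)$. If $T'$ is undefined or stays bounded, then $\Sigma_T=O(1)$. Otherwise, for large $T$,

$$\sigma^2\Sigma_{T'}\le\log L_{T'}+o(\log T)\le(\Lambda+o(1))\log T.$$

Let $\gamma'\downarrow\gamma$, $\zeta\downarrow0$ and $c\to\infty$. ∎

We apply these claims to countably many test functions. Fix a smooth, concave, nondecreasing function $\chi$, with $\chi(r)=r$ for $r\le1$ and $\chi$ constant for $r\ge2$. Put $\chi_j(r)=j\chi(r/j)$.

*Proof of (i).* Take a constant integer $r$ and $\varphi=-\chi(|v|^2/2)$. By Claim A and Borel-Cantelli, almost surely on $\{\gamma<\infty\}$, we have $\log L_t\le O(\log t)$ along the dates with $|u_t|\le Mr$. Consider the last such date before $T$, after which $\mathcal A\varphi(u_t/r)$ vanishes. By (4),

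$$\limsup_T\frac1T\sum_{t\le T}\mathcal A\varphi(u_t/r)\le C/r.$$

So every vague limit point $\bar m$ of the empirical distribution of the stock satisfies $\int\mathcal A\varphi(u/r)\,d\bar m\le C/r$. Let $r\to\infty$. Since $\mathcal A\varphi(0)=n$, we get $\bar m(U)=0$.

*Proof of (ii).* Suppose that the left side of (2) is $V<\infty$. Along a subsequence that attains it, the logarithmic empirical measures of $u_t/\sqrt t$ converge weakly to a probability $\nu$ with $\int|v|^2d\nu\le V$. Apply Claim B to $\varphi=-b\chi_j(|v|^2/2)$, with $b>0$ rational, and let $j\to\infty$. Dominated convergence gives

$$\sigma^2\big(bn-b^2V/2\big)\le n/2+d\gamma+\kappa.$$

Hence $V>0$, and letting $b\to n/V$ gives (2). ∎

### A.4 Proof of Theorem 3

**Preliminaries.** Under (A), let $\theta_t=N_t/t$ be the sample mean of the outcomes. Two integrations by parts under the posterior give

$$\hat\theta_t-\theta_t=\frac{\tau^2}t\,\mathbb E_{\mu_t}\nabla\log p,\qquad \frac t{\tau^2}\,\mathbb E_{\mu_t}|\theta-\theta_t|^2=n+\mathbb E_{\mu_t}\big[(\theta-\theta_t)\cdot\nabla\log p\big].$$

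For large $t$, the second identity gives $\mathbb E_{\mu_t}|\theta-\theta_t|^2\le C(1+|\theta_t|^2)/t$. By the first, both $\hat\theta_t-\theta_t$ and $x_t-\nabla G(\theta_t)$ are $O((1+|\theta_t|)/t)$.

Under (B), absorb the prior by shifting the origins of $t$ and $N_t$, so that $\theta_t=N_t/t$ is exactly the posterior mean. The shift affects neither logarithmic averages nor Claim B. Almost surely, after the first date, $\theta_t$ is never at a kink of $G$.

In both cases we have a stock problem with $d=n$ and $\kappa=0$. Normalize $G\ge1$. Write $\varepsilon=t^{-1/2}$, $v=u_t/\sqrt t$, $\theta=\theta_t$ and $g=\nabla G(\theta)$. Primes denote date $t+1$, and $\xi,\eta$ are the shocks of that date. Define

$$h=\tfrac12|v|^2+G(\theta),\qquad \tilde h=h-\tfrac\varepsilon2v\cdot g,\qquad B=h+|\xi|^2+|\eta|^2.$$

Under (A), $h$ is of the same order as $1+|v|^2+|\theta|^2$. Under (B), it is of the same order as $1+v^2+|\theta|$, and $g$ is bounded. In both cases, $\tilde h/h\to1$ as $t\to\infty$ and $\theta\cdot g\ge cG-C$.

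**Step 1: an energy identity.** The laws of motion give

$$v'=v+\varepsilon(\xi-g)-\tfrac12\varepsilon^2v+O(\varepsilon^3\sqrt B),\qquad \theta'=\theta+\varepsilon v'+\varepsilon^2(\eta-\theta)+O\big(\varepsilon^3(\sqrt B+|\theta|)\big).\tag{5}$$

Put

$$R_t=G(\theta')-G(\theta)-\tfrac12(g+g')\cdot(\theta'-\theta)+\tfrac12\varepsilon^2(g'-g)\cdot(\eta-\theta).$$

Substitute (5) in $\tilde h'-\tilde h$, writing $|v'|^2-|v|^2=(v+v')\cdot(v'-v)$. The terms

$$-\tfrac\varepsilon2g\cdot(v+v')+\tfrac\varepsilon2(g+g')\cdot v'-\tfrac\varepsilon2(v'\cdot g'-v\cdot g)$$

cancel exactly. What remains is

$$\tilde h'-\tilde h=\mathsf m_t+\varepsilon^2\Big(\frac{n\sigma^2}2-\frac{|v|^2}2-\theta\cdot g\Big)+R_t+O(\varepsilon^3B),\tag{6}$$

where

$$\mathsf m_t=\varepsilon v\cdot\xi+\varepsilon^2\Big(g\cdot(\eta-\tfrac12\xi)+\tfrac12(|\xi|^2-n\sigma^2)\Big).$$

This is a martingale difference, with conditional variance at most $C(\varepsilon^2|v|^2+\varepsilon^4h)$.

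**Claim C.** *Almost surely, $h_t\le t^{o(1)}$ and $\sum_{t\le T}R_t=o(\log T)$.*

We prove the claim at the end. It implies that $\gamma\le1$. The shocks are also at most $t^{o(1)}$ in size, by Borel-Cantelli.

**Step 2: invariance and the second moment.** Let $F(v,\theta)$ be smooth, with polynomially bounded derivatives of order at most two. By (5),

$$F'-F=\varepsilon\big(v\cdot\nabla_\theta F-g\cdot\nabla_vF\big)+\varepsilon\,\xi\cdot\nabla_vF+O(t^{-1+o(1)}).$$

Multiply by $\varepsilon$ and sum over $t$. The left side is bounded by summation by parts, and the martingale term converges. Therefore

$$\sum_{t\le T}\frac1t\big(v\cdot\nabla_\theta F-g\cdot\nabla_vF\big)=O(1).\tag{7}$$

Taking $F=v\cdot\theta$ gives $\sum\theta\cdot g/t=\sum|v|^2/t+O(1)$.

Now sum (6). We have $\tilde h_T\ge0$ for large $T$, and $\sum\mathsf m_t=o(\sum|v|^2/t)+O(1)$. With Claim C, this yields

$$\limsup_T\frac1{\log T}\sum_{t\le T}\frac{|v_t|^2}t\le\frac{n\sigma^2}3.\tag{8}$$

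Together with (2), this proves the last assertion of the theorem.

The logarithmic averages of $\theta\cdot g$, and hence of $G$, are also bounded. So the logarithmic empirical measures $\nu_T$ of $(v_t,\theta_t,g_t)$ are tight. Let $\nu$ be any limit point, and put $\beta=3/\sigma^2$. By (8), $\int|v|^2d\nu\le n/\beta$.

**Step 3: identifying $\nu$.** Apply Claim B to $\varphi=-\beta\chi_j(|v|^2/2)+q\psi(v,\theta)$. Here $q$ is rational and $\psi$ ranges over a countable dense family of smooth functions with compact support. Letting $j\to\infty$ gives

$$\sigma^2\int\Big[n\beta-\frac{\beta^2|v|^2}2-q\big(\Delta_v\psi-\beta v\cdot\nabla_v\psi\big)-\frac{q^2}2|\nabla_v\psi|^2\Big]d\nu\le\frac{3n}2.$$

The first two terms already contribute at least $3n/2$. Letting $q\to0$ from either side gives

$$\int\big(\Delta_v\psi-\beta v\cdot\nabla_v\psi\big)\,d\nu=0.$$

By approximation and the moment bound, this extends to $\psi=a(\theta)\exp(i\omega\cdot v)$, for smooth $a$ with compact support. Thus $\Phi(\omega)=\int a(\theta)\exp(i\omega\cdot v)\,d\nu$ satisfies $|\omega|^2\Phi+\beta\,\omega\cdot\nabla\Phi=0$. Solving along rays gives $\Phi(\omega)=\Phi(0)\exp(-|\omega|^2/2\beta)$. So, under $\nu$, the variable $v$ is $N(0,I/\beta)$ and independent of $\theta$.

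By (7), $\int(v\cdot\nabla_\theta F-g\cdot\nabla_vF)\,d\nu=0$ for all smooth $F$ with compact support. Using a cutoff in $v$, take $F=v_ia(\theta)$. This gives

$$\int\big(\beta^{-1}\partial_ia-g_ia\big)\,d\nu=0.$$

In the sense of distributions, the marginal of $\theta$ therefore satisfies $\nabla\nu_\Theta=-\beta\bar g\,\nu_\Theta$, where $\bar g(\theta)=\mathbb E_\nu[g\mid\theta]$.

Under (A), $\bar g=\nabla G$. Under (B), $\bar g$ is bounded and equals $G'$ away from the kinks. In that case the derivative of $\nu_\Theta$ is a finite measure, so $\nu_\Theta$ has a density and the kinks are null. In both cases, $\nu_\Theta$ has density proportional to $\exp(-\beta G)$. Every limit point thus has $(v,\theta)$-marginal (3). Since $\hat\theta_t-\theta_t\to0$, the theorem follows.

**Proof of Claim C under (A).** Let $o_t$ be the oscillation of $\nabla^2G$ on the segment $[\theta,\theta']$. By Taylor's formula and (5),

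$$|R_t|\le C\varepsilon^2o_t|v|^2+C\varepsilon^3B,\qquad o_t\le C\min\Big\{1,\ \frac{|\theta'-\theta|}{1+\operatorname{dist}(0,[\theta,\theta'])}\Big\}.\tag{9}$$

Fix $\zeta\in(0,1/4)$ and put $r_t^2=\tilde h_t+t^{2\zeta}$. Almost surely, $B\le Cr^2$ and $|\theta'-\theta|\le C\varepsilon r$ for large $t$. By (6) and $\log(1+s)\le s$,

$$\log r_{t+1}^2-\log r_t^2\le\frac{\mathsf m_t}{r_t^2}+\frac{2\zeta}t+\frac Ct\cdot\frac{o_t|v_t|^2}{r_t^2}+O(t^{-1-2\zeta}).$$

The martingale term has summable conditional variances. We show that the bounded sequence $o_t|v_t|^2/r_t^2$ has Cesàro limit zero.

Fix a large $K$. The sequence is $O(1/K)$ when $|v|\le r/K$. By (9), it is also $O(1/K)$ when $|\theta|\ge K\varepsilon r$. Call the remaining dates exceptional. If $t$ is exceptional and $j\le J$, with $J$ fixed, then (5) gives

$$r_{t+j}=(1+o(1))r_t,\qquad \theta_{t+j}=\theta_t+j\varepsilon v_t+o(\varepsilon r_t).$$

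Hence $|\theta_{t+j}|\ge(j/K-K-o(1))\varepsilon r_t$. For large $t$, the date $t+j$ is therefore not exceptional when $3K^2\le j\le J$. Since $J$ is arbitrary, the exceptional dates have density zero. Letting $K\to\infty$ gives the Cesàro limit.

It follows that $\log r_T^2\le(2\zeta+o(1))\log T$. Since $\zeta$ is arbitrary, $h_t\le t^{o(1)}$. Then (9) gives $|R_t|\le C\varepsilon^3B^{3/2}$, which is summable. ∎

**Proof of Claim C under (B).** The function $G$ is affine plus a combination of functions $(\theta-a)^+$, one for each kink $a$. The term $R_t$ is linear in $G$ and vanishes when $G$ is affine. So it suffices to bound the contribution $R^a_t$ of each kink.

Put $D_t=t(\theta_t-a)$ and $w_t=D_{t+1}-D_t=y_{t+1}-a$. Call $t$ a *crossing* if $D_tD_{t+1}<0$. Let

$$c_t=\operatorname{sgn}(w_t)\,\frac{D_t+D_{t+1}}2$$

at crossings, and $c_t=0$ otherwise. Write $Z_t=1+|\xi_t|+|\eta_t|$. The term $R^a_t$ vanishes except at crossings. At a crossing, $|D_t|$ and $|D_{t+1}|$ are at most $|w_t|=O(t)$, and direct calculation gives

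$$R^a_t=\frac{c_t+O(Z_{t+1})}t,\qquad |c_t|\le|w_t|.\tag{10}$$

*A first bound.* Let $t^-$ be the crossing before $t$. The signs of $w_{t^-}$ and $w_t$ differ, and $|w_s-w_{s-1}|\le C(Z_s+Z_{s+1})$. Hence

$$|w_t|+Z_{t+1}\le C\sum_{s\in I_t}Z_s,\qquad I_t=\big[\max\{t^-,\,t-\lceil|w_t|\rceil\},\ t+1\big].\tag{11}$$

Each date lies in at most three of these intervals. So the left side of (11), summed over crossings up to $T$, is $O(T)$. Each block $[T,2T)$ therefore contributes $O(1)$ to $\sum|R_t|$.

Now sum (6). The martingale and the remainder are both $o(\sum h_t/t)+O(1)$, so

$$h_T+\sum_{t<T}h_t/t=O(\log T).$$

This proves the first part of the claim. It also shows that $\gamma\le1$ and that $(\nu_T)$ is tight.

Apply Claim B to $\varphi=-\chi_j(\sqrt{b^2+v^2})$, with $b\in(0,1)$ rational, and let $j\to\infty$. The limit of $\mathcal A\varphi$ is at least $(3b)^{-1}1\{|v|\le b\}-1/2$. Therefore

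$$\limsup_T\nu_T(|v|\le b)\le Cb.\tag{12}$$

*Slow crossings.* Fix a small rational $b>0$. Consider a block $[T,2T)$, with $T$ a power of two, and put $\ell=\lfloor T^{0.4}\rfloor$. Call a crossing $t$ in the block *slow* if $|u_{t-\ell}|<b\sqrt t$, and *fast* otherwise. Almost surely, for large $T$ and dates in $[T/2,3T]$, we have $Z_s\le\log s$ and $|u_s|\le T^{0.501}$. Also, sums of $\xi$ over windows of length $O(\sqrt T)$ are $o(\sqrt T)$.

At a slow crossing, $|w_t|\le2b\sqrt t$, and so $|v_s|\le Cb$ throughout $I_t$. By (10), (11), Cauchy-Schwarz and (12), the slow crossings up to date $T$ contribute at most

$$C\sum_{s\le T+1}\frac{Z_s}s1\{|v_s|\le Cb\}+O(1)\le\big(C\sqrt b+o(1)\big)\log T.$$

*Fast crossings.* By (11), there are $O(\sqrt T)$ crossings in $[T/2,3T]$ with $|w_t|\ge b\sqrt T/2$, and these include the fast ones. The terms $O(Z_{t+1})/t$ in (10) are therefore negligible. We show that the sum of $c_t/t$ over the fast crossings of a block tends to zero.

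For each $t$ in the block, run a second path from date $t-\ell$, with the same shocks but with the action frozen at $x_{t-\ell}$. Let $\tilde w$ and $\tilde D$ be the increment and the midpoint of its values of $D$ at dates $t$ and $t+1$. Put

$$\tilde c_t=\operatorname{sgn}(\tilde w)\,\tilde D\,1\{|\tilde D|<|\tilde w|/2\}.$$

Given $\mathcal F_{t-\ell}$, the pair $(\tilde D,\tilde w)$ is normal. Its variances are asymptotic to $\sigma^2\ell^3/3$ and $\sigma^2\ell$, and its covariance to $\sigma^2\ell^2/2$. So the variance of $\tilde D$ given $\tilde w$ is of order $\ell^3$. Its conditional density is thus $O(\ell^{-3/2})$, with derivative $O(\ell^{-3})$.

Let $A_t\in\mathcal F_{t-\ell}$ be the event

$$b\sqrt t\le|u_{t-\ell}|\le T^{0.501},\qquad \big|\mathbb E[\tilde D\mid\mathcal F_{t-\ell}]\big|\le T^{0.61}.$$

Since $\tilde c_t$ is odd in $\tilde D$, on $A_t$ we have

$$\big|\mathbb E[\tilde c_t\mid\mathcal F_{t-\ell}]\big|\le C\,\frac{T^{1.503}}{\ell^{3}}\le CT^{0.303},\qquad \mathbb E[\tilde c_t^2\mid\mathcal F_{t-\ell}]\le C\,\frac{T^{1.503}}{\ell^{3/2}}\le CT^{0.903}.\tag{13}$$

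We next compare the two paths. Almost surely, for large $T$, each $\tilde D$ lies within $T^{0.605}$ of its conditional mean. If $|u_{t-\ell}|\ge b\sqrt t$, both paths move in one direction on $[t-\ell,t+\ell]$, with steps between $b\sqrt T/2$ and $T^{0.502}$ in size. They move by $o(T)$ in total, so a path that crosses $a$ in this window meets no other kink there. The paths agree up to and including the step on which they first cross a kink. This has two consequences.

- If $t$ is a fast crossing, then $A_t$ holds and $c_t=\tilde c_t$.
- If $A_t$ holds, both paths cross $a$ exactly once in the window, at the same date, which is within $O(T^{0.11})$ of $t$. Again $c_t=\tilde c_t$.

So the sum of interest equals $\sum_t1_{A_t}\tilde c_t/t$. Moreover, $A_t$ holds for only $O(T^{0.61})$ dates in the block.

Let $A'_t$ be the event that $A_t$ holds and that this has happened at most $T^{0.62}$ times so far in the block. Then $A'_t\in\mathcal F_{t-\ell}$, and almost surely $A_t$ may be replaced by $A'_t$ for large $T$. By (13), the conditional means of the terms $1_{A'_t}\tilde c_t/t$ sum to $O(T^{0.62+0.303-1})$. The centered terms are uncorrelated when their dates differ by more than $\ell$. So their sum has variance

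$$O\big(\ell\,T^{0.62+0.903-2}\big)=O(T^{-0.07}).$$

These variances are summable over powers of two. Hence the block sums tend to zero almost surely.

An incomplete final block contributes $O(1)$. We conclude that

$$\limsup_T\frac1{\log T}\Big|\sum_{t\le T}R^a_t\Big|\le C\sqrt b.$$

Letting $b\to0$ completes the proof. ∎
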